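# Optimal Uncertainty Quantification for Latent Variable Models Using $S$ Gibbs Draws per Visit

Claude

*Autonomous unpublished manuscript*

## Abstract

SGLD–Gibbs fits a latent variable model by visiting random observations and drawing $S$ conditional samples of the latent variable at each visit. When it is tuned to approximate the bagged posterior, its limiting covariance has an excess term of order $1/S$. We determine how much of this error is unavoidable. For algorithms that see only the averaged gradient, the known excess is optimal in the worst case, including its constant. For algorithms that see the $S$ complete-data likelihoods separately, but not which observation produced them, the optimal total variation error with $n$ observations has order $n^{-S}$. We attain this rate in a constant number of epochs, in every fixed dimension. The matching lower bound holds for runs of any length. It comes from two topic-model datasets that produce identically distributed Gibbs draws at every parameter value but have different bagged posteriors.

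## 1 Introduction

Subsampling MCMC for latent variable models is built from one operation, which we call a *visit*: choose a random observation and draw its latent variable $S$ times given the current parameter. SGLD–Gibbs averages the resulting complete-data gradients and takes a Langevin step. Wang and Huggins (2026) derived its scaling limit and used it to choose tuning parameters.

Under misspecification, a natural target is the bagged posterior (Huggins and Miller, 2024). The tuning of Wang and Huggins reproduces its covariance up to the additive term $J_\star^{-1}M_\star J_\star^{-1}/S$, where $M_\star$ is the missing information, or "Jensen gap". This error does not decrease with $n$, and halving it requires twice as many draws. Their analysis leaves open whether the term comes from the update rule or from the limited information in $S$ draws.

We show that the loss occurs when the $S$ gradients are averaged. No preconditioner, momentum scheme or post-processing based on those averages can undo it. If the same draws are used separately, the error falls from order $1/S$ to $O(n^{-S})$ with $O(n)$ visits. In particular, one draw per visit gives total variation error $O(1/n)$. We also prove that the exponent $S$ cannot be improved by any number of visits, unless the algorithm has further access to the data.

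### 1.1 Related Work and Alternative Approaches

The closest work is Wang and Huggins (2026), which extends the tuning theory of Negrea et al. (2023) to latent variables. Baek et al. (2024) estimate the Monte Carlo variance within each observation and correct SGLD output for mixed models. They target the ordinary posterior covariance. These works do not give optimal error rates in terms of $S$.

Oracle bounds for stochastic gradient sampling concern the number of queries needed (Chatterji et al., 2022). With light-tailed gradient noise, Chen et al. (2026) sample well-conditioned targets to any accuracy. Arjevani et al. (2020) study finite sums with hidden indices. They show that $O(n^2\log n)$ queries recover the sum when each query reveals one whole summand. In both settings a longer run removes the error. For the bagged posterior with latent variables, we find an error that no run length removes.

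Our construction uses several known ideas:

- Products of conditionally independent draws estimate powers of a conditional mean (e.g., Tian et al., 2017).
- The first case of our moment recursion is the identity of Louis (1982).
- Gradient noise can be subtracted from injected noise (Ahn et al., 2012; see Ye et al., 2026, for a second-order scheme).
- Taylor expansion with independent batches reduces bias (e.g., Koltchinskii and Li, 2023).

## 2 Preliminaries and Problem Setup

This section defines the models, the two classes of algorithms, and the target distribution.

### 2.1 Latent Variable Models

Consider a model $p(x,z\mid\theta)$ with prior $\pi_0$ on $\Theta\subset\mathbb R^d$. Put $\ell(\theta;x,z)=\log p(x,z\mid\theta)$ and $\ell(\theta;x)=\log p(x\mid\theta)$. Let $\mathbb P_n$ be the empirical distribution of $X_1,\dots,X_n$, and let $\hat\theta$ maximize $L_n(\theta)=\mathbb P_n\ell(\theta;\cdot)$. Define

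$$
J_n=-\nabla^2L_n(\hat\theta),\qquad
I_n=\operatorname{Var}_{X\sim\mathbb P_n}\nabla\ell(\hat\theta;X),\qquad
M_n=\mathbb E_{X\sim\mathbb P_n}\operatorname{Var}_{Z\mid X,\hat\theta}\nabla\ell(\hat\theta;X,Z).
$$

Replacing $\mathbb P_n$ by a population $P$, which need not belong to the model, defines $\theta_\star,J_\star,I_\star,M_\star$. The sandwich covariance is $S_\star=J_\star^{-1}I_\star J_\star^{-1}$.

### 2.2 Algorithms with Gibbs Updates

A visit at $\theta$ draws a fresh uniform index $i$, and then independent $z^{(1)},\dots,z^{(S)}\sim p(z\mid X_i,\theta)$. An algorithm knows the model, the prior and $n$. It chooses its visit points adaptively and has unlimited memory and computation. We distinguish two classes by what a visit reports.

- An **averaged algorithm** receives $\bar g=S^{-1}\sum_s\nabla\ell(\theta;X_i,z^{(s)})$.
- An **anonymous algorithm** receives each $z^{(s)}$ and each entire function $\theta'\mapsto\ell(\theta';X_i,z^{(s)})-\ell(\theta;X_i,z^{(s)})$.

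Neither class has other access to $i$ or to the data. Every averaged algorithm is anonymous. SGLD–Gibbs is an averaged algorithm when minibatches are sampled with replacement and each occurrence of an index receives fresh draws. Anonymous algorithms may also use complete-data Hessians, importance reweighting and products of individual gradients.

We write $Q_n$ for the law of the output given the data. Our lower bounds compare the laws of entire runs, so they also apply when $Q_n$ is the limiting law of an infinite run.

### 2.3 Uncertainty Quantification

The bagged posterior averages the posterior over bootstrap samples:

$$
\pi_n^{\rm bag}=\mathbb E\,\pi(\cdot\mid X_1^*,\dots,X_n^*),\qquad X_i^*\overset{\rm iid}\sim\mathbb P_n .
$$

On the scale $\sqrt n(\theta-\hat\theta)$, its limiting covariance is $S_\star+J_\star^{-1}$. The following result is our benchmark and is not used in the proofs.

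**Proposition 2.1 (Wang and Huggins, 2026, Section 3).** *Under their regularity conditions, run SGLD–Gibbs with batch size $b$, preconditioner $J_\star^{-1}$, step size $4w_1b/n$ and inverse temperature $n/w_2$. Its Ornstein–Uhlenbeck limit has stationary covariance*

$$
w_1S_\star+w_2J_\star^{-1}+\frac{w_1}{S}J_\star^{-1}M_\star J_\star^{-1}. \tag{1}
$$

For $w_1=w_2=1$ and $M_\star\neq0$, this Gaussian law is at total variation distance of order $1/S$ from the limit of the bagged posterior.

## 3 Main Results

We treat averaged algorithms first and then give matching bounds for anonymous algorithms. The assumptions, listed in Appendix A, require a smooth model and a well-separated interior maximizer.

### 3.1 Optimality of the Jensen gap for averaged gradients

Say that an algorithm *has limit $\nu$ under $P$* if, for i.i.d. data from $P$, the law of $\sqrt n(\theta-\hat\theta)$ under $Q_n$ converges weakly to $\nu$ in probability.

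**Theorem 3.1.** *Fix $S\ge1$, $M>0$ and $\eta\in(0,1)$. There are a one-parameter model satisfying Assumption A.1 and populations $P,P'$, both with $\theta_\star=0$ and $J_\star=1$, such that*

$$
(1-\eta)M\le M_\star(P)\le M,\qquad S_\star(P')\ge S_\star(P)+(1-\eta)M/S,
$$

*and every averaged algorithm that has a limit under $P'$ has the same limit under $P$.*

Suppose the limiting variance under $P'$ is at least the target $w_1S_\star+w_2J_\star^{-1}$. Then under $P$ it is at least

$$
w_1S_\star+w_2J_\star^{-1}+(1-\eta)\frac{w_1}{S}J_\star^{-1}M_\star J_\star^{-1}.
$$

Thus an averaged algorithm cannot uniformly reduce the last term of (1) by any constant factor without understating uncertainty on some population.

### 3.2 Error $n^{-S}$ in a constant number of epochs

**Theorem 3.2.** *Fix $S\ge1$, $0<\tau_0<\tau$, and a model satisfying Assumption A.1. There is an anonymous algorithm making at most $\tau n$ visits such that*

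$$
d_{\rm TV}(Q_n,\pi_n^{\rm bag})\le Cn^{-S}
$$

*for every dataset satisfying Assumption A.2 and*

$$
I_n+M_n/S\preceq\tau_0(I_n+J_n). \tag{2}
$$

*The constant $C$ does not depend on $n$ or on the dataset. The algorithm uses only derivatives of order at most $2S+1$ of the complete-data log-likelihood at the visited points.*

The Jensen gap now enters through the run length. In a well-specified model, any $\tau>\frac12\{1+\lambda_{\max}(J_\star^{-1}M_\star)/S\}$ suffices with probability tending to one. If $M_\star\prec SJ_\star$, this is less than one epoch.

### 3.3 A matching lower bound at every run length

**Theorem 3.3.** *For each $S\ge1$ there are a one-parameter model with finite observation and latent spaces, populations $P,P'$, and $c_S>0$ with the following property. Let $\mathcal I_n=\{\theta:|\theta-\hat\theta|\le\sqrt{2/(nJ_\star)}\}$. Every anonymous algorithm, with any number of visits, satisfies*

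$$
\liminf_{n\to\infty}\ \max_{P_0\in\{P,P'\}}P_0^{\otimes n}\Big(|Q_n(\mathcal I_n)-\pi_n^{\rm bag}(\mathcal I_n)|>c_Sn^{-S}\Big)>0 .
$$

*The model satisfies Assumption A.1. Under both populations, the dataset conditions of Theorem 3.2 hold with probability tending to one, for suitable constants.*

The minimax error therefore has order $n^{-S}$, and the obstruction already appears in the probability of one central interval.

### 3.4 Proof sketch of Theorems 3.2 and 3.3

Give a $k$th derivative of the marginal log-likelihood weight $k$. An empirical moment of such derivatives with total weight $w$ first affects the bagged posterior at order $n^{1-w/2}$.

One visit estimates products of at most $S$ factors of the form $\partial^\alpha p/p$. This covers all weights up to $S$, which would give error $n^{-(S-1)/2}$. However, differentiating these averages in $\theta$ produces additional score factors without additional draws. Only factors of order at least two need a draw of their own. All weights up to $2S+1$ are therefore accessible. We estimate these moments and remove the estimation noise from the output law.

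For the lower bound, we construct a perturbation of the data that changes moments of weight $2S+2$ and leaves the law of every visit unchanged.

## 4 Examples

### 4.1 A missing measurement

Let $\Theta=[-1,1]$, with a uniform prior. An observation is $x=(y,\sigma)$, where $y\sim\mathcal N(\theta,1)$ and $\sigma$ is independent and uniform on $\{\sigma_0,R\sigma_0\}$. Here $\sigma_0=(3M)^{-1/2}$ and $R\ge2$ is an integer. Given $x$, the latent variable is logistic with location $\theta$ and scale $\sigma$. The complete-data score is

$$
y-\theta+\sigma^{-1}\tanh\frac{z-\theta}{2\sigma}, \tag{3}
$$

whose last term is uniform on $(-1/\sigma,1/\sigma)$. Appendix B proves Theorem 3.1 by moving almost all of this noise into the data without changing the law of $\bar g$.

### 4.2 Two topics and two words

Let $\Theta=[-\frac12,\frac12]$, with a uniform prior. Put $q=2S+1$ and $a_i=(2i-q)/(q+1)$ for $0\le i\le q$. A document $x=(i,j)$ has two independent words. Each has a latent topic $z=\pm1$ with probability $(1+\theta z)/2$, and topic $z$ emits word $i$ with probability $(1+a_iz)/(q+1)$. Hence

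$$
p(i,j\mid\theta)=\frac{(1+a_i\theta)(1+a_j\theta)}{(q+1)^2}.
$$

Define

$$
\omega_i=\prod_{k\ne i}(a_i-a_k)^{-1},\qquad \Delta_{ij}=\omega_i\omega_j(a_i-a_j)^{2S}. \tag{4}
$$

This array is a discrete analogue of a transvectant from classical invariant theory (Olver, 1999). For $S=1$ it is proportional to

$$
\begin{pmatrix}0&-1&4&-3\\-1&0&-3&4\\4&-3&0&-1\\-3&4&-1&0\end{pmatrix}.
$$

Appendix D shows that no anonymous algorithm can detect the addition of a multiple of $\Delta$ to the document counts.

## 5 Discussion and Future Work

The $1/S$ trade-off of SGLD–Gibbs is optimal for averaged gradients, while the draws themselves support error $n^{-S}$ and no less.

The lower bounds depend on the access model of Section 2.2. An algorithm that controls indices can fix a bootstrap sample and run MCMC on it. Theorem 3.3 shows that some additional access is necessary to improve on $n^{-S}$. We have not determined the rates for sampling without replacement, or for visits whose draws use different parameter values.

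The upper bound keeps $d$ and $S$ fixed and assumes more smoothness than Wang and Huggins (2026). Its constant may grow quickly with $d$ and $S$, and the algorithm is not a Langevin chain. It would be useful to attain the same rate with a simple iterative method.

## A Preliminaries for the Proofs

### A.1 Assumptions

**Assumption A.1.** The set $\Theta$ is compact and convex with nonempty interior. The observations lie in a known set $\mathcal X$. On a neighborhood of $\Theta$, the functions $\log\pi_0$ and $\ell(\cdot;x,z)$ are finite and infinitely differentiable. For each $k\ge1$, their derivatives of order $k$ are bounded uniformly in $\theta$, $x\in\mathcal X$ and $z$.

**Assumption A.2.** For a fixed $c_0>0$, the ball of radius $c_0$ about $\hat\theta$ lies in $\Theta$, and $L_n(\theta)\le L_n(\hat\theta)-c_0|\theta-\hat\theta|^2$ on $\Theta$.

Suppose the data are i.i.d., $\theta_\star$ is unique and interior, and $J_\star\succ0$. The uniform law of large numbers then gives Assumption A.2, for some $c_0$, with probability tending to one. It likewise gives (2) for any $\tau_0>\lambda_{\max}\{(I_\star+J_\star)^{-1}(I_\star+M_\star/S)\}$.

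### A.2 Technical Lemmas

Let $P,P'$ be strictly positive distributions on a finite set $\mathcal X$. Suppose $P'=P+\lambda\Delta$, where $\lambda>0$ and $\Delta$ has rational entries. Choose a positive integer $k_0$ such that $k_0\Delta$ is integral, and put $\lambda_n=k_0\lfloor\lambda n/k_0\rfloor/n$. The *twin* of $\mathbb P_n$ is

$$\mathbb P_n^+=\mathbb P_n+\lambda_n\Delta.$$

Whenever it is nonnegative, it is the empirical distribution of $n$ observations.

**Lemma A.3.** *Let $E_n$ be sets of empirical distributions. If $\Pr_{P'}(\mathbb P_n\in E_n)\to1$ along a subsequence, then $\Pr_P(\mathbb P_n^+\in E_n)\to1$ along that subsequence.*

*Proof.* Fix $r$. By Stirling's formula, empirical distributions within $(r+1)/\sqrt n$ of $P$ have $P$-probabilities uniformly of order $n^{-(|\mathcal X|-1)/2}$. The same holds for $P'$. The twin map is injective, and $\mathbb P_n^+-P'=\mathbb P_n-P+O(1/n)$. With Chebyshev's inequality, for large $n$,

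$$\Pr{}_P(\mathbb P_n^+\notin E_n)\le r^{-2}+C_r\Pr{}_{P'}(\mathbb P_n\notin E_n).$$

Let $n\to\infty$ and then $r\to\infty$. ∎

The next lemma is a smooth-function Edgeworth expansion of the type in Götze and Hipp (1978). We prove it because we need uniformity over possibly singular covariances.

Let $Y_1,\dots,Y_N$ be i.i.d. centered vectors in $\mathbb R^D$ with $|Y_1|\le B$, and put $\epsilon=N^{-1/2}$. Let $\kappa_r(t)$ be the $r$th cumulant of $t\cdot Y_1$. The operator $e^{s\kappa_2(\partial)/2}$ is convolution with $\mathcal N(0,s\operatorname{Var}Y_1)$. Define the formal series

$$
\mathcal B(s)=\exp\Big\{s\sum_{r\ge3}\epsilon^{r-2}\kappa_r(\partial)/r!\Big\}=\sum_{k\ge0}\epsilon^kb_k(s,\partial).
$$

Write $[\cdot]_K$ for truncation to powers below $K$, and $\langle w\rangle=1+|w|$.

**Lemma A.4.** *If the derivatives of a smooth function $F$ of order at most $4K$ are bounded by $\langle w\rangle^p$, then*

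$$
\Big|\mathbb EF\Big(w+\epsilon\sum_{i}Y_i\Big)-e^{\kappa_2(\partial)/2}[\mathcal B(1)]_KF(w)\Big|\le C(K,p,D,B)\,\epsilon^K\langle w\rangle^p .
$$

*Proof.* Put $TF(w)=\mathbb EF(w+\epsilon Y_1)$ and $A_s=e^{s\kappa_2/2}\sum_{k<K}\epsilon^kb_k(s)$. As formal series in $\epsilon$,

$$e^{\epsilon^2\kappa_2/2}\mathcal B(s+\epsilon^2)-\mathcal B(s)T=0.$$

The terms with $k\ge K$ contribute $\epsilon^k\{e^{\epsilon^2\kappa_2/2}b_k(s+\epsilon^2)-b_k(s)T\}$. Each is $O(\epsilon^{K+2})$, because $T=1+O(\epsilon^2)$. So the truncated difference, applied to $F$, has vanishing Taylor coefficients in $\epsilon$ through order $K+1$. Since $b_k$ has differential order at most $3k$, Taylor's theorem gives

$$|(A_{s+\epsilon^2}-A_sT)F(w)|\le C\epsilon^{K+2}\langle w\rangle^p\qquad(0\le s\le1).$$

For $j\le N$, the operator $T^j$ is convolution with a law whose moments are uniformly bounded. It therefore preserves the derivative bounds up to a constant. Now sum the $N=\epsilon^{-2}$ terms of

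$$A_1-T^N=\sum_{j=0}^{N-1}(A_{(j+1)/N}-A_{j/N}T)\,T^{N-j-1}.\qquad∎$$

## B Proof of Theorem 3.1

Use the model of Section 4.1. Divide $(-1/\sigma_0,1/\sigma_0)$ into $R$ equal intervals, and let $D$ be uniform on their midpoints. If $U'$ is independent and uniform on $(-1/(R\sigma_0),1/(R\sigma_0))$, then $D+U'$ is uniform on $(-1/\sigma_0,1/\sigma_0)$. In particular, $\operatorname{Var}D=(1-R^{-2})M$.

Let $\bar D$ be the average of $S$ independent copies of $D$, and let $Y$ be an independent uniform sign. Let $P_A$ be the law of $(Y,\sigma_0)$ and $P_B$ the law of $(Y+\bar D,R\sigma_0)$. By (3), $\bar g$ has the same law under $P_A$ and $P_B$, at every $\theta$.

Take $\mathcal X$ to be the union of their finite supports, so that Assumption A.1 holds. For $0<\delta<1/2$, set

$$P=(1-\delta)P_A+\delta P_B,\qquad P'=\delta P_A+(1-\delta)P_B.$$

Both populations have $\theta_\star=0$ and $J_\star=1$. Moreover,

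$$
M_\star(P)=(1-\delta+\delta R^{-2})M,\qquad S_\star(P')-S_\star(P)=(1-2\delta)(1-R^{-2})M/S.
$$

Choosing $\delta$ and $R$ so that $(1-2\delta)(1-R^{-2})\ge1-\eta$ gives the stated inequalities.

Form twins with $\Delta=P_B-P_A$. The law of a visit is linear in $\mathbb P_n$, so twins give the same law of $\bar g$ at every $\theta$. By induction on the visits, they give the same law to the whole run. They also share $\hat\theta$, since $\mathbb E\bar g=\nabla L_n$.

Suppose the algorithm has limit $\nu$ under $P'$. Let $E_n$ contain the datasets whose rescaled output law is within $\delta_n$ of $\nu$ in the bounded Lipschitz metric. For $\delta_n\to0$ slowly enough, $E_n$ has $P'$-probability tending to one. Lemma A.3 now gives limit $\nu$ under $P$. ∎

## C Proof of Theorem 3.2

### C.1 Overview and notation

Part 1 estimates moments, and Part 2 finds a pilot point. Part 3 expands the bagged posterior about that point. Part 4 constructs the output.

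Put $\varepsilon=n^{-1/2}$ and $K=2S$. A quantity is *negligible* if it is $O(n^{-k})$ for every $k$. Constants depend only on the model, $S,c_0,\tau_0$ and $\tau$, and we may assume $n$ is large. If a step is undefined or requests a visit outside $\Theta$, the algorithm returns an arbitrary point. The bounds below show that this has negligible probability.

### C.2 Part 1: moments of weight at most $2S+1$

For a tuple $A=(\alpha_1,\dots,\alpha_r)$ of nonzero multi-indices, define its weight $|A|=\sum_a|\alpha_a|$ and the moment

$$m_A(\theta)=\mathbb P_n\prod_{a=1}^r\partial^{\alpha_a}\ell(\theta;\cdot).$$

**Lemma C.1.** *Let $|A|\le2S+1$, $|\theta_0-\hat\theta|\le c_0/2$, and fix $\eta>0$. With $\eta n$ visits one can form an estimate of $m_A(\theta_0)$ that is bounded by $Cn^{1/8}$, has bias $O(n^{-S})$, and has error at most $n^{-1/4}$ except with negligible probability.*

*Proof.* Let $H_\alpha(\theta;x)=\partial^\alpha p(x\mid\theta)/p(x\mid\theta)$, and define $H_\alpha(\theta;x,z)$ in the same way from the joint density. Assumption A.1 permits differentiation under the integral, so

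$$H_\alpha(\theta;x)=\mathbb E[H_\alpha(\theta;x,Z)\mid x,\theta].$$

These functions are bounded and satisfy

$$\partial_jH_\alpha=H_{\alpha+e_j}-H_\alpha H_{e_j}. \tag{5}$$

Put $h_A=\mathbb P_n\prod_aH_{\alpha_a}$. By (5), each $h_A$ has bounded derivatives of all orders. Also by (5), $m_A$ is a linear combination of functions $h_B$ with $|B|=|A|$.

If $B=(\beta_1,\dots,\beta_r)$ has length $r\le S$, then one visit gives the bounded unbiased estimate $\prod_aH_{\beta_a}(\theta;X_i,z^{(a)})$ of $h_B(\theta)$.

Suppose instead that $B$ has length $r+1>S$. Then $|B|\le2S+1<2(r+1)$, so some entry is a unit vector. Write $B=(B',e_j)$. By (5),

$$r\,h_B=\sum_{a=1}^rh_{B'(a)}-\partial_jh_{B'},$$

where $B'(a)$ adds $e_j$ to the $a$th entry of $B'$. All tuples on the right have length $r$. By induction on length, $m_A$ is a fixed linear combination of derivatives $\partial^\gamma h_B$, where $B$ has length at most $S$ and $|\gamma|+|B|=|A|$. In particular, $|\gamma|\le2S$.

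Replace each derivative by a finite difference with spacing $\delta=n^{-1/(16S)}$ that is exact on polynomials of degree below $16S^2+2S$. Insert the unbiased estimates of $h_B$. This uses $O(1)$ visits, has bias $O(\delta^{16S^2})=O(n^{-S})$, and is bounded by $C\delta^{-2S}=Cn^{1/8}$. Average a number of copies proportional to $n$. By Hoeffding's inequality, the error exceeds $n^{-1/4}$ with probability at most $2e^{-n^{1/4}/C}$. ∎

### C.3 Part 2: a pilot point

**Lemma C.2.** *For fixed $\eta>0$, one can use $\eta n$ visits to find $\theta_0$ such that $\sqrt n|\theta_0-\hat\theta|$ has bounded moments of all orders, and is at most $\log n$ except with negligible probability.*

*Proof.* Fix $\theta_c\in\Theta$ and a net of $\Theta$ with at most $\sqrt n$ points and radius $O(n^{-1/(2d)})$. For a net point $\theta$, visit a uniform point of the segment $[\theta_c,\theta]$. Then $(\theta-\theta_c)\cdot\bar g$ is a bounded unbiased estimate of $L_n(\theta)-L_n(\theta_c)$. Average $\lfloor\eta\sqrt n/2\rfloor$ copies for each net point.

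Except with negligible probability, all errors are at most $n^{-1/5}$. By Assumption A.2, the estimated maximizer $\theta^{[0]}$ then satisfies

$$c_0|\theta^{[0]}-\hat\theta|^2\le2n^{-1/5}+Cn^{-1/d}.$$

So it lies within $n^{-\gamma}$ of $\hat\theta$, where $\gamma=1/(11d)$.

Use Lemma C.1 to estimate $-\nabla^2L_n(\theta^{[0]})$ by $\hat J$. Take $6d$ steps $\theta^{[k+1]}=\theta^{[k]}+\hat J^{-1}G_k$, where $G_k$ averages a number of fresh gradients at $\theta^{[k]}$ proportional to $n$. Except with negligible probability, all iterates remain within $n^{-\gamma}$ of $\hat\theta$ and

$$|\theta^{[k+1]}-\hat\theta|\le Cn^{-\gamma}|\theta^{[k]}-\hat\theta|+C\varepsilon|\zeta_k|,$$

where the $\zeta_k=\sqrt n\{G_k-\nabla L_n(\theta^{[k]})\}$ are uniformly sub-Gaussian. Since $6d\gamma>1/2$, the last iterate $\theta_0$ satisfies $\sqrt n|\theta_0-\hat\theta|\le1+C\sum_k|\zeta_k|$. The exceptional event does not affect the moment bounds, because $\Theta$ is bounded. ∎

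From now on, condition on a pilot with $\sqrt n|\theta_0-\hat\theta|\le\log n$. Put

$$g=\sqrt n\,\nabla L_n(\theta_0),\qquad J=-\nabla^2L_n(\theta_0),\qquad I=\operatorname{Var}_{\mathbb P_n}\nabla\ell(\theta_0;\cdot).$$

Then $|g|\le C\sqrt n|\theta_0-\hat\theta|$, and the eigenvalues of $J$ are at least $c_0$.

### C.4 Part 3: expansion of the bagged posterior

Let $\varphi_\Sigma$ be the $\mathcal N(0,\Sigma)$ density. A *Gaussian expansion with covariance $\Sigma$* is a signed density in $u$, indexed by $w=(w_1,w')$, of the form

$$\Big\{1+\sum_{k=1}^{K-1}\varepsilon^kr_k(\partial_u,w)\Big\}\varphi_\Sigma(u-J^{-1}w_1),$$

where the $r_k$ are polynomials with $r_k(0,\cdot)=0$. Equivalently, each correction is the Gaussian density times a polynomial in $(u,w)$, and has integral zero in $u$.

Its Fourier transform in $u$ is $e^{-t^\top\Sigma t/2}e^{\mathrm is\cdot w}r$, where $s=(J^{-1}t,0)$ and $r$ is a polynomial. For any symmetric matrix $\kappa$, define, with $\partial=\partial_w$,

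$$e^{\partial^\top\kappa\partial/2}(e^{\mathrm is\cdot w}r)=e^{\mathrm is\cdot w-s^\top\kappa s/2}\;e^{\mathrm is^\top\kappa\partial+\partial^\top\kappa\partial/2}\,r .$$

The last exponential is a finite sum on polynomials. For $\kappa\succeq0$ this operator is Gaussian convolution in $w$, and replacing $\kappa$ by $-\kappa$ inverts it. It commutes with derivatives in $w$ and changes $\Sigma$ to $\Sigma+J^{-1}\kappa_{11}J^{-1}$, where $\kappa_{11}$ is the block for $w_1$.

Consequently it preserves Gaussian expansions whenever the new covariance is positive definite. So does $\mathcal B(\pm1)$ followed by truncation. In both cases, the new coefficients are polynomials in the old coefficients, the cumulants and the entries of $J^{-1}$.

**Lemma C.3.** *The density of $u=\sqrt n(\theta-\theta_0)$ under $\pi_n^{\rm bag}$ is within $Cn^{-S}\langle g\rangle^C$ in $L^1$ of a Gaussian expansion $\phi(u;g)$ with covariance $J^{-1}(J+I)J^{-1}$. The coefficients of $\phi$ are fixed polynomials in $J^{-1}$, the derivatives of $\log\pi_0$ at $\theta_0$, and the moments $m_A(\theta_0)$ with $|A|\le2S+1$.*

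*Proof.* **One bootstrap sample.** Let $L_n^*$ be the bootstrap version of $L_n$. Put

$$W_\alpha=\sqrt n\,\partial^\alpha(L_n^*-L_n)(\theta_0)\quad(1\le|\alpha|\le K+1),\qquad w=(g,0)+W.$$

Except with negligible probability, $|W|\le\log n$ and $\sup_\Theta\|\nabla^2(L_n^*-L_n)\|\le c_0$. Both bounds follow from Hoeffding's inequality, the second using a fixed net and the bounded third derivatives.

Let $\Lambda(u)$ be the bootstrap log-posterior at $\theta_0+\varepsilon u$ minus its value at $\theta_0$. On this event, Assumption A.2 gives

$$\Lambda(u)\le-c_0|u|^2/4+C\log^2n.$$

Hence $|u|>\log^2n$ contributes negligibly to $\int e^\Lambda$. For $|u|\le\log^2n$, Taylor's theorem gives

$$\Lambda(u)=u\cdot w_1-\tfrac12u^\top Ju+\sum_{k=1}^{K-1}\varepsilon^kq_k(u)+O(\varepsilon^K\langle u\rangle^{C}\langle W\rangle),$$

where

$$q_k(u)=\sum_{|\alpha|=k+2}m_{(\alpha)}(\theta_0)\frac{u^\alpha}{\alpha!}+\sum_{|\alpha|=k+1}w_\alpha\frac{u^\alpha}{\alpha!}+\sum_{|\alpha|=k}\partial^\alpha\log\pi_0(\theta_0)\frac{u^\alpha}{\alpha!}.$$

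The terms after the quadratic are uniformly $o(1)$ on this ball, and the integral of $e^{u\cdot w_1-u^\top Ju/2}$ is bounded below. We may therefore expand the exponential and the reciprocal of its integral. The bootstrap posterior is then within $C\varepsilon^K\langle g\rangle^C\langle W\rangle^C$ in $L^1$ of

$$F(u;w)=\varphi_{J^{-1}}(u-J^{-1}w_1)\left[\frac{\exp\sum_k\varepsilon^kq_k(u)}{\mathbb E\exp\sum_k\varepsilon^kq_k(U)}\right]_K,\qquad U\sim\mathcal N(J^{-1}w_1,J^{-1}),$$

where the quotient is a formal series. This $F$ is a Gaussian expansion. Since $\|F(\cdot;w)\|_1\le C\langle w\rangle^C$ and $|W|\le C\sqrt n$, the exceptional event contributes negligibly.

**Averaging.** Apply Lemma A.4 to $w\mapsto\int f(u)F(u;w)\,du$. Its derivative bounds are uniform over measurable $|f|\le1$. This gives the claimed $L^1$ approximation with

$$\phi(\cdot;g)=\big[e^{\kappa_2(\partial_w)/2}\mathcal B(1)F\big]_K\Big|_{w=(g,0)},$$

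where the cumulants are those of $(\partial^\alpha\ell(\theta_0;X))_\alpha$ under $\mathbb P_n$.

**Weights.** The variable $w_\alpha$ enters $F$ only through $\varepsilon^{|\alpha|-1}w_\alpha$. The joint cumulant indexed by $A=(\alpha_1,\dots,\alpha_r)$, with $r\ge2$, multiplies $\varepsilon^{r-2}\partial_{w_{\alpha_1}}\cdots\partial_{w_{\alpha_r}}$. It therefore carries a power of $\varepsilon$ of at least

$$r-2+\sum_a(|\alpha_a|-1)=|A|-2.$$

Similarly, $m_{(\alpha)}$ carries $\varepsilon^{|\alpha|-2}$. Only weights $|A|\le K+1=2S+1$ survive truncation. Finally, the cumulant indexed by $A$ is a polynomial in moments indexed by subtuples of $A$. ∎

### C.5 Part 4: the sampler

**Removing the gradient noise.** Fix $\tau_1\in(\tau_0,\tau)$ and make $N=\lfloor\tau_1n\rfloor$ visits at $\theta_0$. Let $\hat g$ be $\sqrt n$ times the mean of their averaged gradients. Then

$$\hat g=g+N^{-1/2}\sum_{j=1}^NY_j,\qquad Y_j=\sqrt{n/N}\,(\bar g_j-\mathbb E\bar g).$$

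From here on, $\kappa_r$ and $\mathcal B$ refer to these $Y_j$. Their expansion parameter $N^{-1/2}$ is a known bounded multiple of $\varepsilon$. Define

$$\psi=\big[\mathcal B(-1)\,e^{-\kappa_2(\partial_g)/2}\phi\big]_K .$$

This is a Gaussian expansion with covariance

$$\Sigma'=J^{-1}\{J+I-(n/N)\operatorname{Var}\bar g\}J^{-1}.$$

We have $\operatorname{Var}\bar g=I_n+M_n/S+o(1)$ and $J+I=J_n+I_n+o(1)$. By (2) and $\tau_1>\tau_0$, the matrix $\Sigma'$ is therefore uniformly positive definite.

Let $v$ collect the moments $m_A(\theta_0)$ with $|A|\le2S+1$, together with the moments of $\bar g$ through order $2S+1$. Then $\psi=\psi(u;g,v)$ is a known function. On a neighborhood of the true $v$ of fixed radius, it is smooth, has integral one in $u$, and satisfies

$$\|D_v^k\psi(\cdot;g,v)\|_1\le C_k\langle g\rangle^{C_k}. \tag{6}$$

By construction, $e^{\kappa_2/2}[\mathcal B(1)]_K\psi$ differs from $\phi$ by finitely many terms, each a Gaussian density times a polynomial times $\varepsilon^k$ with $k\ge K$. Applying Lemma A.4 against all $|f|\le1$ gives

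$$\|\mathbb E\psi(\cdot;\hat g,v)-\phi(\cdot;g)\|_1\le Cn^{-S}\langle g\rangle^C. \tag{7}$$

**Removing the noise in the moments.** Use fresh visits to form i.i.d. estimates $\hat v_0,\dots,\hat v_{4S-1}$ of $v$. The $m_A$ are estimated by Lemma C.1, and the moments of $\bar g$ by sample means. The pilot and these estimates together can be limited to $(\tau-\tau_1)n$ visits. Set

$$\hat\psi(u)=\sum_{k=0}^{4S-1}\frac1{k!}D_v^k\psi(u;\hat g,\hat v_0)[\hat v_1-\hat v_0,\dots,\hat v_k-\hat v_0].$$

The algorithm draws $U$ from the density proportional to $\max(\hat\psi,0)$ and returns $\theta_0+\varepsilon U$.

Condition on the event that $|\hat v_j-v|\le Cn^{-1/4}$ for all $j$. Its complement has negligible probability. The conditioning preserves independence and changes the means negligibly.

Given $\hat v_0$ and $\hat g$, the mean of $\hat\psi$ is the Taylor polynomial of degree $4S-1$ of $\psi$ about $\hat v_0$, evaluated at $\mathbb E\hat v_1=v+O(n^{-S})$. By (6), the remainder has $L^1$ norm at most $C(n^{-1/4})^{4S}\langle\hat g\rangle^C$. Hence

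$$\|\mathbb E\hat\psi-\mathbb E\psi(\cdot;\hat g,v)\|_1\le Cn^{-S}\langle g\rangle^C. \tag{8}$$

**Positivity.** Since $\int\psi\,du=1$ identically in $v$, we have $\int\hat\psi\,du=1$. With $J$ and $\Sigma'$ evaluated at $\hat v_0$,

$$\hat\psi(u)=\varphi_{\Sigma'}(u-J^{-1}\hat g)\{1+O(n^{-1/4}\langle u\rangle^C\langle\hat g\rangle^C)\}.$$

Except with negligible probability, $|\hat g|\le C\log n$. In that case $\hat\psi>0$ on $|u|\le\log^2n$, and its absolute mass outside that ball is negligible. In all cases $|\hat g|\le C\sqrt n$, so $\|\hat\psi\|_1$ is at most polynomial in $n$. The expected negative mass is therefore negligible. Taking the positive part and normalizing changes $\hat\psi$ in $L^1$ by twice that mass.

Combining this with (7), (8) and Lemma C.3 bounds the total variation error, given the pilot, by $Cn^{-S}\langle g\rangle^C$. Averaging over the pilot with Lemma C.2 completes the proof. ∎

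## D Proof of Theorem 3.3

Use the model of Section 4.2, which satisfies Assumption A.1.

### D.1 Part 1: exact indistinguishability

**Lemma D.1.** *For $|t|\le1/2$, put $y_i=a_i/(1+a_it)$ and $\rho(t)=\prod_{k}(1+a_kt)^{-2}$. Then*

$$\sum_{i,j}\Delta_{ij}y_i^ky_j^l=0\quad(k+l\le2S+1),\qquad \sum_{i,j}\Delta_{ij}(y_iy_j)^{S+1}=(-1)^S\binom{2S}{S}\rho(t).$$

*All row and column sums of $\Delta$ vanish.*

*Proof.* Put $b_i=1+a_it$, so that $y_i-y_k=(a_i-a_k)/(b_ib_k)$. Since $q-1=2S$,

$$\tilde\omega_i:=\prod_{k\ne i}(y_i-y_k)^{-1}=\omega_i\,b_i^{2S}\prod_kb_k .$$

Substituting in (4) gives

$$\Delta_{ij}=\rho(t)\,\tilde\omega_i\tilde\omega_j(y_i-y_j)^{2S}.$$

By Lagrange interpolation, $\sum_i\tilde\omega_iy_i^r$ is $0$ for $r<q$ and $1$ for $r=q$. This gives the row and column sums, since $2S<q$.

A monomial in $(y-y')^{2S}y^ky'^l$ can contribute only if both its exponents are at least $q$. That is impossible when $2S+k+l<2q=4S+2$. For $k=l=S+1$, only $y^qy'^q$ contributes, and its coefficient is $(-1)^S\binom{2S}{S}$. ∎

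Let $P$ be uniform on documents. Let $P'=P+\lambda\Delta$, with $\lambda>0$ small enough that $P'$ is strictly positive. By Lemma D.1 at $t=0$, both populations have

$$\theta_\star=0,\qquad I_\star=J_\star=\frac{2}{q+1}\sum_ia_i^2.$$

No $a_i$ is zero, so every $\ell(\cdot;x)$ is uniformly strongly concave on $\Theta$. The dataset conditions of Theorem 3.2 therefore hold with probability tending to one, as explained in Appendix A.1. Twins share $L_n$ and $\hat\theta$, because the row and column sums of $\Delta$ vanish.

At a visit at $\theta$, the reported likelihood functions are determined by the sampled topics. Given the document $(i,j)$, its two topics are independent, and the first has mean

$$\frac{\theta+a_i}{1+a_i\theta}=\theta+(1-\theta^2)y_i,\qquad y_i=\frac{a_i}{1+a_i\theta}.$$

So the probability of any specified $S$ pairs of topics is a polynomial of degree at most $S$ in each of $y_i$ and $y_j$. By Lemma D.1, twins give the same law to every visit. Every anonymous algorithm therefore has the same output law on both.

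### D.2 Part 2: separation of the bagged posteriors

Fix a sequence of datasets with $\mathbb P_n\to P$, as holds almost surely under $P$. Then $\mathbb P_n^+\to P'$ and $\hat\theta\to0$. Let $f=\mathbf 1_{\mathcal I_n}$ and $p_{ij}(\theta)=(1+a_i\theta)(1+a_j\theta)$.

Replacing the bootstrap observations one at a time gives

$$
\pi_n^{\rm bag,+}(\mathcal I_n)-\pi_n^{\rm bag}(\mathcal I_n)=\lambda_n\sum_{k=1}^n\mathbb E\,\mathcal D(\mu_k),\qquad
\mathcal D(\mu)=\sum_{i,j}\Delta_{ij}\frac{\mu(fp_{ij})}{\mu(p_{ij})}. \tag{9}
$$

Here $\mu_k$ is the posterior given $k-1$ independent draws from $\mathbb P_n^+$ and $n-k$ from $\mathbb P_n$.

Let $t$ and $V$ be the mean and variance of $\mu=\mu_k$. A density on an interval whose logarithm has second derivative at most $-\varkappa$ has variance at most $1/\varkappa$ (Brascamp and Lieb, 1976). Hence $V\le C/n$ for every bootstrap sample.

Put $y_i=a_i/(1+a_it)$ and $f_r=\mu\{f(\theta)(\theta-t)^r\}$. Then $|y_i|\le2$, and $|f_r|\le V^{r/2}$ for $r=0,1,2$. Since $1+a_i\theta=(1+a_it)\{1+y_i(\theta-t)\}$,

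$$\frac{\mu(fp_{ij})}{\mu(p_{ij})}=\frac{f_0+(y_i+y_j)f_1+y_iy_jf_2}{1+y_iy_jV}.$$

Expand the denominator as a geometric series. Lemma D.1 removes all terms of degree at most $2S+1$ in $(y_i,y_j)$ and evaluates those of degree $2S+2$. The result is

$$
\mathcal D(\mu)=\binom{2S}{S}\rho(t)\,V^{S+1}\Big(\frac{f_2}{V}-f_0\Big)+O(V^{S+3/2}). \tag{10}
$$

Now let $k=k_n$ be any sequence of indices. Under both $\mathbb P_n$ and $\mathbb P_n^+$, the score at $\hat\theta$ is bounded, has mean zero, and has variance tending to $J_\star$. So its sum over the $n-1$ draws, divided by $\sqrt n$, is a variable $W$ with $W\Rightarrow\mathcal N(0,J_\star)$.

Up to an additive constant, the log-density of $u=\sqrt n(\theta-\hat\theta)$ under $\mu_k$ is $Wu-J_\star u^2/2+o_P(1)$, locally uniformly. By strong concavity it is everywhere at most $Wu-u^2/C$. Dominated convergence gives $t\to0$ and $nV\to1/J_\star$ in probability. Since $|f_2/V-f_0|\le1$, it also gives

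$$\mathbb E\Big(\frac{f_2}{V}-f_0\Big)\longrightarrow\mathbb E\big[\mathbf 1\{|\xi+\xi'|\le\sqrt2\}(\xi^2-1)\big],$$

where $\xi,\xi'$ are independent standard normal variables. For $\zeta=(\xi+\xi')/\sqrt2$ we have $\mathbb E(\xi^2-1\mid\zeta)=(\zeta^2-1)/2$. The limit is therefore $-1/\sqrt{2\pi e}$.

By (10), $n^{S+1}\mathcal D(\mu_k)$ is uniformly bounded, so its expectation converges. Because $k_n$ was arbitrary, the convergence is uniform in $k$. Equation (9) yields

$$
n^S\big|\pi_n^{\rm bag,+}(\mathcal I_n)-\pi_n^{\rm bag}(\mathcal I_n)\big|\longrightarrow\frac{\lambda\binom{2S}{S}}{\sqrt{2\pi e}\,J_\star^{S+1}}=:3c_S>0. \tag{11}
$$

### D.3 Conclusion

Suppose the theorem fails. Along some subsequence, the algorithm then has error at most $c_Sn^{-S}$ with probability tending to one under both populations. By Lemma A.3, with $P$-probability tending to one, it has this accuracy on both $\mathbb P_n$ and $\mathbb P_n^+$. Its output laws on these datasets coincide by Part 1. The two bagged probabilities of $\mathcal I_n$ then differ by at most $2c_Sn^{-S}$, contradicting (11). ∎
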